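# How Much Are Multiple Implementations Worth? Tight Bounds for QoS-Aware Placement of Deep Learning Services on the Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge cloud can store several implementations of one deep learning service and match each user to the one that best fits their accuracy and delay thresholds. Hudson, Khamfroush and Lucani formalized this as the PIES problem and proposed two greedy algorithms, AGP and EGP. We ask how much Quality-of-Service (QoS) the extra implementations can provide. We prove that one implementation retains $3/4$ of the QoS of all of them if no delay exceeds the parameter $\delta_{\max}$, or if no accuracy is below $1/2$. Without assumptions it retains $1/2$. These constants are tight, and we find the tight constant for every accuracy floor, with delays either unrestricted or capped at any value up to $\delta_{\max}$. We also show that the worst-case average loss per user from keeping only $k$ implementations is $(1+o(1))/(8k)$. We then determine the worst-case ratios of both algorithms. With equal storage costs, AGP's ratio is exactly $7/8$ under either condition above and $3/4$ in general, improving on $1-1/\mathrm e$. The corresponding ratios for EGP, which was proposed without a guarantee, are $3/4$ and $1/2$. For unequal costs we give both ratios exactly in terms of one storage parameter.

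## I. Introduction

Inference at the network edge has to work with little storage. A service such as image classification can be implemented by many neural networks, which trade accuracy against delay. Storing several of them accommodates users with different needs, but takes space from other services.

The *Placement of Intelligent Edge Services* (PIES) problem of Hudson, Khamfroush and Lucani [1] models this decision. Its distinguishing feature is that a service may have several implementations on the same edge cloud. We ask how much that feature can be worth.

For a general submodular objective, the best single item can have an arbitrarily small share of the value of the whole set. The PIES objective behaves much better, and the exact share turns out to govern both placement algorithms of [1]. Our contributions are as follows.

- We find the largest fraction of QoS that can be lost by keeping one implementation (Theorem 1). The formula covers every accuracy floor, with delays either unrestricted or capped at any value up to $\delta_{\max}$.
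- We find the sharp leading term of the additive loss from keeping $k$ implementations, in the same regimes (Theorem 2).
- We find the exact worst-case ratios of AGP and EGP in these regimes, provided each model fits on each edge cloud by itself (Theorems 3–5). With equal storage costs AGP always beats $1-1/\mathrm e$. With unequal costs, the $1-1/\mathrm e$ guarantee stated in [1] can fail.

## II. Related Works

**Service Placement.** The closest work is [1], which proves that PIES is NP-hard and that its objective is monotone and submodular. A later paper places and schedules on two time scales [2]. Approximation guarantees for other placement models appear in [3], [4]. Halpern et al. [5] study the benefit of multiple model versions empirically.

**Greedy Guarantees.** Under a cardinality constraint, greedy selection achieves $1-1/\mathrm e$ for facility location [6] and for all monotone submodular functions [7]. Under a knapsack constraint, a different algorithm achieves this ratio [8]. Curvature [9] does not improve the constant for PIES, since one dominated model of positive value makes the curvature $1$. We use the standard one-step greedy inequality of [7].

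**Small Representative Sets.** Gridding a trade-off curve, as in [10], gives an $O(1/k)$ additive loss with $k$ points. The content of Theorem 2 is therefore its constant. Golomb and Tzamos [11] obtain expected distance $1/(4k-2)$ with $k$ facilities on a unit interval. This corresponds to PIES with models and thresholds on one diagonal line. Boehmer and Wittmann [12] study the axioms and complexity of Pareto pruning under a one-sided distance like the one in PIES.

Our work concerns the extremal values of the PIES objective, which to our knowledge have not been determined. The proof of Theorem 1 uses a nonlinear rounding function, in the spirit of Goemans and Williamson's MAX SAT analysis [13]. The proof of Theorem 2 combines two standard devices, quantiles and randomly shifted grids.

## III. System Model

### A. System Architecture Definition

We use the model of [1]. Each user requests one service from one edge cloud. Edge cloud $e$ has storage capacity $R_e$, and model $m$ of service $s$ has storage cost $r_{sm}>0$. A user is served by the best placed model of the requested service, and receives QoS $0$ if there is none. PIES maximizes the total QoS subject to the storage capacities. We write $\mathrm{OPT}$ for its optimum.

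Edge clouds do not interact. The delay of a model is the same for all users of an edge cloud and does not depend on the placement.

### B. Quality-of-Service Definition

Fix an edge cloud and a service with $n$ users, and scale time so that $\delta_{\max}=1$. Model $m$ has accuracy $A_m\in[0,1]$ and delay $D_m\ge0$. User $u$ has thresholds $\alpha_u,\delta_u\in[0,1]$. With $x_+=\max(x,0)$, the QoS is

$$Q(u,m)=\tfrac12\big(\phi_u(m)+\psi_u(m)\big),$$

where

$$\phi_u(m)=1-(\alpha_u-A_m)_+,\qquad \psi_u(m)=\big(1-(D_m-\delta_u)_+\big)_+ .$$

A set $T$ of models has value $\sigma(T)=\sum_u\max_{m\in T}Q(u,m)$, with $\sigma(\emptyset)=0$. This function is monotone and submodular. The PIES objective is its sum over edge clouds and services.

## IV. Problem Definition

### A. Formulation

For $X\in(0,1]$ and $Y\in(0,1]\cup\{\infty\}$, let $\mathcal C(X,Y)$ be the class of instances in which every accuracy is at least $1-X$ and every delay is at most $Y$. Thresholds are unrestricted. In particular, $\mathcal C(1,\infty)$ contains all instances. We ask how much of $\sigma(T)$ survives when $T$ is cut down to one model, or to $k$ models.

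Define

$$\varepsilon(X,Y)=\frac{XY}{2(X+Y)}\quad(Y\le1),\qquad \varepsilon(X,\infty)=\frac{\mu}{1+\mu},$$

where

$$\mu=\begin{cases}\dfrac{X}{1+X}&\text{if }X\le\frac12,\\[2mm] \max\Big\{\dfrac{X}{1+X},\ \big(\sqrt{2-X}-\sqrt{1-X}\big)^2\Big\}&\text{if }X>\frac12.\end{cases}$$

We abbreviate $\varepsilon=\varepsilon(X,Y)$ and $\rho=1-\varepsilon$. Always $\varepsilon\le1/2$, and $\varepsilon\le1/4$ if $Y\le1$ or $X\le1/2$. The extreme cases are

$$\varepsilon(1,1)=\varepsilon(\tfrac12,\infty)=\tfrac14,\qquad \varepsilon(1,\infty)=\tfrac12 .$$

### B. The Value of One Implementation

**Theorem 1.** *In $\mathcal C(X,Y)$, every nonempty set $T$ of models of one service contains a model $m$ with $\sigma(\{m\})\ge(1-\varepsilon)\sigma(T)$. The constant is best possible.*

To prove Theorem 1, we construct a random model and compare it with $T$ on a continuum of pass/fail tests.

**The chain.** Repeatedly delete a model from $T$ if another remaining model is at least as accurate and at least as fast. Give each user a *favorite*, meaning a remaining model of largest QoS for that user. Delete the models that are nobody's favorite. None of this changes $\sigma(T)$.

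The remaining models form a chain $m_1,\dots,m_J$ along which accuracy and delay both increase. Let $t_i$ be the fraction of users whose favorite is among $m_1,\dots,m_i$. Let $z$ be the fraction with $\alpha_u>A_{m_J}$.

**The random model.** We will choose a constant $a_0>0$ depending only on $X$ and $Y$. Put $a=\max\{a_0,\varepsilon z\}$. For $0<t<1$, let $G(t)$ be the largest $g\le1$ such that

$$\pi g-\rho(\pi+t-1)_+\le a\qquad\text{for all }\pi\in[z,1].\tag{1}$$

The function $G$ is nonnegative and nondecreasing. We can therefore draw $I\in\{1,\dots,J\}$ with $\Pr[I\le i]=G(t_i)$ for $1\le i<J$.

For $g\ge0$, the left side of (1) is nondecreasing in $\pi$ up to $1-t$ and affine afterwards. So only $\pi=\max\{z,1-t\}$ and $\pi=1$ matter. Enlarging the range of $\pi$ to $[0,1]$ gives

$$G(t)\ge H_a(t):=\min\Big\{1,\ \frac a{1-t},\ a+\rho t\Big\}.\tag{2}$$

**The tests.** At each level $w\in[0,1)$ we define two tests of a model $m$ for a user $u$.

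- The *accuracy test* is passed unless $A_m\le w<\alpha_u$.
- The *delay test* is passed if $D_m\le w$, or if $D_m\le w+1$ and $w<\delta_u$.

The levels at which the accuracy test is passed have measure $\phi_u(m)$. For the delay test the measure is that of $\{v\in[\delta_u,1+\delta_u):v\ge D_m\}$, which is $\psi_u(m)$.

The *deficit* of a test at level $w$ is $\rho$ times the fraction of users whose favorite passes, minus the expected fraction for whom $m_I$ passes. The integrals of the two deficits add up to

$$\frac2n\Big(\rho\,\sigma(T)-\mathbb E\,\sigma(\{m_I\})\Big).\tag{3}$$

We must show that (3) is at most $0$.

**Lemma 1.** *The integral of the accuracy deficit is at most $Xa-\varepsilon$.*

*Proof.* Fix $w$. Let $\pi$ be the fraction of users with $\alpha_u>w$. Let $t$ be the fraction whose favorite has accuracy at most $w$, and let $P=\Pr[A_{m_I}\le w]$. Favorites fail for a fraction at least $(\pi+t-1)_+$ of the users, while $m_I$ fails for an expected fraction $\pi P$. The deficit is thus at most

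$$\pi P-\rho(\pi+t-1)_+-\varepsilon .$$

- If $t=0$, then $P=0$ and this equals $-\varepsilon$. This covers every $w<1-X$.
- If $t=1$, then $P=1$ and $\pi\le z$, so it is at most $\varepsilon z-\varepsilon\le a-\varepsilon$.
- If $0<t<1$, then $P=G(t)$ and $\pi\ge z$, so it is at most $a-\varepsilon$ by (1).

Integrating over $w$ proves the lemma. ∎

The next lemma removes the dependence on $z$ from the inequalities needed for delay.

**Lemma 2.** *Let $\Psi(t,g)$, defined for $t\in[0,1]$, be affine in each argument separately and nonincreasing in $g$. Suppose that*

*(a) $\Psi(t,H_{a_0}(t))+Xa_0\le C$ for all $t\in(0,1)$;*

*(b) if $a_0<\varepsilon$, then $\Psi(t,\varepsilon+\rho t)+X\varepsilon\le C$ for all $t\in[0,1]$.*

*Then $\Psi(t,G(t))+Xa\le C$ for all $t\in(0,1)$.*

*Proof.* If $a=a_0$, use (2) and (a). Otherwise $a=\varepsilon z$ and $z_0:=a_0/\varepsilon<z\le1$. For $y\in[z_0,1]$ put

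$$f_y(t)=\varepsilon y+\rho t,\qquad g_y(t)=\begin{cases}\varepsilon y/(1-t)&\text{if }y\le1-t,\\ 1-\rho(1-t)/y&\text{if }y\ge1-t.\end{cases}$$

The two relevant constraints in (1) give $G=\min\{f_z,g_z\}$. Applying (2) with $z_0$ in place of $z$ gives $f_{z_0},g_{z_0}\ge H_{a_0}$. Also $f_1(t)=g_1(t)=\varepsilon+\rho t$. Hence, for every $t\in(0,1)$, both

$$\Psi(t,f_y(t))+X\varepsilon y\qquad\text{and}\qquad\Psi(t,g_y(t))+X\varepsilon y$$

are at most $C$ at $y=z_0$ and at $y=1$. It suffices to extend this to all $y\in[z_0,1]$.

The first expression is affine in $y$. The second is convex in $y$ on each side of $y=1-t$, because $g_y(t)$ is concave on each side. It remains to check $y=1-t$ when this lies in $[z_0,1]$.

There the second expression equals $\Psi(1-y,\varepsilon)+X\varepsilon y$, which is affine in $y$. At $y=z_0$ it is at most $C$ by the endpoint bound for $t=1-z_0$. At $y=1$ it is at most $C$ by (b) with $t=0$. ∎

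*Proof of Theorem 1.* By Lemma 1, it suffices to bound the integral of the delay deficit by $\varepsilon-Xa$.

Fix $w$. Let $t\le t'$ be the fractions of users whose favorite has delay at most $w$ and at most $w+1$, respectively. Let $P\le P'$ be the corresponding probabilities for $m_I$. Put $\Delta=t'-t$, and let $\tau$ be the fraction of users with $\delta_u>w$.

Favorites pass for a fraction at most $t+\min\{\tau,\Delta\}$ of the users. The model $m_I$ passes for an expected fraction $P+\tau(P'-P)$. The resulting bound on the deficit is affine in $\tau$ on $[0,\Delta]$ and nonincreasing afterwards. Therefore

$$\text{deficit}\le\max\big\{\rho t-P,\ \ \rho t'-(1-\Delta)P-\Delta P'\big\}.\tag{4}$$

**Bounded delays ($Y\le1$).** The substitution

$$(A,D,\alpha,\delta)\mapsto(1-D,\,1-A,\,1-\delta,\,1-\alpha)$$

preserves $Q$ and exchanges $X$ with $Y$. We may therefore assume from the outset that $Y\le X$. Put $p=Y/(X+Y)$, $q=1-p\ge1/2$ and $a_0=p^2$. Then

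$$2\varepsilon=Xp=Yq=Xp^2+Yq^2 .$$

Here $t'=P'=1$. For $w\ge Y$ we also have $t=P=1$, so the deficit is at most $-\varepsilon$. For $w<Y$, (4) shows that the deficit plus $\varepsilon$ is at most one of

$$\varepsilon,\qquad \rho t-g+\varepsilon,\qquad t(1-g),\tag{5}$$

with $g=G(t)$. The first expression covers $t\in\{0,1\}$. We apply Lemma 2 to $Y$ times each expression, with $C=2\varepsilon$.

For (a), we need each expression to be at most $q^2$ at $g=H_{p^2}(t)$. The first satisfies $\varepsilon\le1/4\le q^2$. The other two require $g+q^2+\rho(1-t)\ge1$ and $g+q^2/t\ge1$. These are clear for $g=1$.

For the other two branches of $H_{p^2}$, note that $\sqrt\rho\ge\rho\ge1-\frac12\min\{p,q\}$. The Cauchy–Schwarz and AM–GM inequalities give

$$\begin{aligned}
\tfrac{p^2}{1-t}+\tfrac{q^2}{t}&\ge(p+q)^2=1,\\
\tfrac{p^2}{1-t}+q^2+\rho(1-t)&\ge q^2+2p\sqrt\rho\ge q^2+p(2-p)=1,\\
p^2+\rho t+\tfrac{q^2}{t}&\ge p^2+2q\sqrt\rho\ge p^2+q(2-q)=1,\\
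p^2+\rho t+q^2+\rho(1-t)&\ge\tfrac12+\rho\ge1 .
\end{aligned}$$

For (b), the expressions (5) become $\varepsilon$, $0$ and $\rho t(1-t)$. Each is at most $1/4$. Since $\varepsilon=Yq/2\ge Y/4$, we have $Y/4+X\varepsilon\le2\varepsilon$.

The integral of the delay deficit is therefore at most $-\varepsilon+(2\varepsilon-Xa)$, as required.

**Unrestricted delays ($Y=\infty$).** Now $\varepsilon=\rho\mu$. Put $a_0=\rho/(1+X)^2$ and $B=X^2a_0$. Then

$$Xa_0+B=\frac{\rho X}{1+X}\le\varepsilon .\tag{6}$$

In particular $\varepsilon-Xa\ge0$. If $X\le1/2$, then $\varepsilon=X(1+X)a_0\le a_0$, so $a=a_0$. We show that the deficit at every level is at most $\varepsilon-Xa$.

*Case 1: $t,t'\in\{0,1\}$.* The right side of (4) is at most $0$.

*Case 2: $t=0<t'<1$.* The right side of (4) is $\max\{0,\,t'(\rho-G(t'))\}$. Apply Lemma 2 to $\Psi(x,g)=x(\rho-g)$ with $C=\varepsilon$.

By (6), condition (a) follows from $H_{a_0}(x)+B/x\ge\rho$. This is clear for the branch $1$. For the other branches,

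$$\frac{a_0}{1-x}+\frac Bx\ge\big(\sqrt{a_0}+\sqrt B\big)^2=\rho,$$

$$a_0+\rho x+\frac Bx\ge a_0+2\sqrt{\rho B}=\rho\,\frac{1+2X+2X^2}{(1+X)^2}\ge\rho .$$

Condition (b) is needed only when $X>1/2$. Then $\sqrt\mu+\sqrt{1-X}\ge\sqrt{2-X}$, and squaring gives $0\le1-\mu\le2\sqrt{\mu(1-X)}$. Hence

$$\Psi(x,\varepsilon+\rho x)=\rho x(1-\mu-x)\le\frac{\rho(1-\mu)^2}4\le\varepsilon(1-X).$$

*Case 3: $0<t<1$.* Suppose $\ell(x)=c+\beta x$ satisfies $\ell\le H_a$ on $(0,1)$, with $0\le\beta\le\rho$. Then $P\ge\ell(t)$ and $P'\ge\ell(t')$, also when $t'=1$. Moreover

$$(1-\Delta)t+\Delta t'=t'-\Delta(1-\Delta)\ge t'-\tfrac14 .$$

Both terms in (4) are consequently at most

$$(\rho-\beta)-c+\beta/4.\tag{7}$$

If $X<1/3$, take $\beta=4\varepsilon\le\rho$ and $c=1-4\varepsilon$, so that (7) equals $0$. To check $\ell\le H_{a_0}$, put $\kappa=4X(1+X)\le4$. For $0<y\le1$,

$$\frac1y+\kappa y\ \ge\ 1+\frac{3\kappa}4\ \ge\ (1+X)(1+2X)=\frac1{a_0}.$$

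The first inequality holds because it is affine in $\kappa$ and is true at $\kappa=0$ and $\kappa=4$. Since $\kappa a_0=4\varepsilon$, taking $y=1-x$ gives $\ell(x)\le a_0/(1-x)$. Taking $y=1$ gives $c\le a_0$, so $\ell(x)\le a_0+\rho x$. Clearly $\ell\le1$.

If $X\ge1/3$, take $\beta=\rho$ and $c=\min\{\varepsilon,\ 2\sqrt{\rho a}-\rho\}$. Then $\ell\le1$, and AM–GM shows that $\ell$ lies below the other two branches of $H_a$. Now (7) equals $\rho/4-c$. When $c=\varepsilon$, this is at most $0$ because $\mu\ge1/4$. Otherwise

$$\rho/4-c+Xa=5\rho/4-2\sqrt{\rho a}+Xa .$$

The right side is nonincreasing in $a$ on $(0,\rho]$, and $a_0\le a\le\rho$. At $a=a_0$ it equals

$$\rho\Big(\frac14-\frac1{(1+X)^2}\Big)+\frac{\rho X}{1+X}\le\varepsilon .$$

This completes Case 3, and (3) is at most $0$ in both regimes.

**Tightness.** Each row of Table I describes a service with two models $m^0,m^1$ and two user types.

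*Table I. Extremal services. Models are written $(A,D)$. Each type is written $(\alpha,\delta)$, followed by its values of $2Q$ at $m^0$ and $m^1$.*

| Regime | $m^0$ | $m^1$ | Type 0 | Type 1 | Proportions |
|---|---|---|---|---|---|
| $Y\le1$ | $(1-X,0)$ | $(1,Y)$ | $(0,0)$: $2,\ 2-Y$ | $(1,1)$: $2-X,\ 2$ | $X:Y$ |
| $Y=\infty$ | $(1-X,1)$ | $(1,2)$ | $(0,1)$: $2,\ 1$ | $(1,0)$: $1-X,\ 1$ | $X:1$ |
| $Y=\infty$, $X>\frac12$ | $(1-X,1)$ | $(1-X+h,2)$ | $(1,1)$: $2-X,\ 1-X+h$ | $(1,0)$: $1-X,\ 1-X+h$ | $h:(1-h)$ |

In each row the two models have equal value. In the first row, one model loses the fraction $XY/(2(X+Y))$ of the value of both. In the other two rows, adding the second model multiplies the value by

$$1+\frac X{1+X}\qquad\text{and}\qquad1+\frac{h(1-h)}{1-X+h},$$

respectively. For $X<1$, choose $h=\sqrt{(1-X)(2-X)}-(1-X)\in(0,\frac12)$. The last fraction is then $(\sqrt{2-X}-\sqrt{1-X})^2$. For $X=1$, let $h\to0$. Irrational proportions are approximated by rational ones. ∎

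The same guarantee can be given to every user individually, without asking for thresholds.

**Corollary 1.** *In $\mathcal C(X,Y)$, every nonempty set $T$ of models of one service has a probability distribution, depending only on their accuracies and delays, such that $\mathbb E\,Q(u,m)\ge(1-\varepsilon)\max_{m'\in T}Q(u,m')$ for every possible user $u$.*

*Proof.* Fix finitely many user types. Theorem 1 holds for all rational weightings of them, and hence for all weightings. Apply the minimax theorem to the matrix $Q(u,m)-\rho\max_{m'}Q(u,m')$. This gives a distribution that works for all these types. Each type imposes a closed condition on the compact simplex of distributions, so one distribution works for all types. ∎

### C. The Value of $k$ Implementations

Let $L_k(X,Y)$ be the supremum of

$$\frac1n\Big(\sigma(T)-\max_{T'\subseteq T,\ |T'|\le k}\sigma(T')\Big)$$

over services in $\mathcal C(X,Y)$ with model set $T$. Although unrestricted delays increase the loss in Theorem 1, they give the same leading term of $L_k$ as the cap $Y=1$.

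**Theorem 2.** *Let $\gamma=\varepsilon(X,\min\{Y,1\})$. Then $L_k(X,Y)\ge\gamma/(2k)$ for all $k\ge1$, and*

$$L_k(X,Y)\le\frac{\gamma}{2(k-1)}\quad(Y\le1,\ k\ge2),\qquad L_k(X,\infty)\le\frac{\gamma}{2(k-4)}\quad(k\ge5).$$

*In particular, over all instances the worst-case loss is $(1+o(1))/(8k)$.*

We first prove a sampling lemma. Here and in the proof of Theorem 2, losses are measured in $2Q$.

**Lemma 3.** *Suppose a group of $\omega n$ users has favorites $m_1,\dots,m_J$. Suppose there are $l_i,l'_i\ge0$ such that moving a user from their favorite $m_j$ to $m_{j'}$ loses at most $\sum_{j'\le i<j}l_i$ if $j'<j$, and at most $\sum_{j\le i<j'}l'_i$ if $j'>j$. Let $\lambda>0$, and let $p,q\ge0$ with $p+q=1$. Then some set of at most $\lceil\omega/\lambda\rceil+1$ of these models gives the group a total loss of at most*

$$\frac{n\lambda}2\Big(p^2\sum_il_i+q^2\sum_il'_i\Big).$$

*Proof.* Arrange the users on $[0,\omega)$ in order of favorite, giving each a half-open interval of length $1/n$. Let $m(x)$ be the favorite at position $x$, extended by $m_1$ on the left and $m_J$ on the right. Let $b_i$ be the boundary between $m_i$ and $m_{i+1}$.

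Shift the lattice $\lambda\mathbb Z$ uniformly at random. Give each lattice point $c$ the cell $[c-q\lambda,c+p\lambda)$. These cells tile the line, and at most $\lceil\omega/\lambda\rceil+1$ of them meet $[0,\omega)$. Store $m(c)$ for each such cell, and charge each position in the cell the loss from using $m(c)$. A user's actual loss is at most the average charge on their interval.

Position $x$ is charged $l_i$ only if $c<b_i\le x<c+p\lambda$, where $c$ is necessarily the last lattice point before $b_i$. These positions have measure at most $(p\lambda-(b_i-c))_+$. As $b_i-c$ is uniform on $(0,\lambda]$, the expected measure is at most $p^2\lambda/2$. Likewise, $l'_i$ is charged on expected measure at most $q^2\lambda/2$. Some shift does at least as well as the expectation. ∎

*Proof of Theorem 2.* Form the chain of favorites as before. Put $Y'=\min\{Y,1\}$, $p=Y'/(X+Y')$ and $q=1-p$, so that $Xp^2+Y'q^2=2\gamma$.

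If $Y\le1$, apply Lemma 3 to all users, with $\lambda=1/(k-1)$ and

$$l_i=A_{m_{i+1}}-A_{m_i},\qquad l'_i=D_{m_{i+1}}-D_{m_i}.$$

It uses at most $k$ models and loses at most $n\lambda\gamma$. Dividing by $2n$ gives the bound.

If $Y=\infty$, put $\lambda=1/(k-4)$ and split the users into three groups.

- *The favorite has delay at most $1$.* Let $X_1$ be the range of accuracies of these favorites. As above, the loss is at most $n\lambda(p^2X_1+q^2)/2$.
- *The favorite has delay above $1$, and $\psi_u>0$ there.* Consider the subchain of these users' favorites, with accuracy range $X_2$. Moving such a user to a faster model in the subchain raises $\psi_u$ by exactly the decrease in delay. We may thus take $l'_i$ to be the delay increment, and $l_i$ to be the accuracy increment minus the delay increment. We have $l_i\ge0$, since the slower of the two models is the favorite of a user in this group. Lemma 3 with both weights equal to $1/2$ gives loss at most $n\lambda X_2/8\le n\lambda p^2X_2/2$, as $p\ge1/2$.
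- *The favorite has delay above $1$, and $\psi_u=0$ there.* The most accurate model serves these users without loss.

Since $X_1+X_2\le X$, the total loss is at most $n\lambda\gamma$. If the first two groups are fractions $\omega_1$ and $\omega_2$ of the users, the number of models used is at most $\lceil\omega_1/\lambda\rceil+\lceil\omega_2/\lambda\rceil+3\le k$.

For the lower bound, place models at all points $(1-X+Xx,\,Y'x)$ with $x\in[0,1]$. Distribute the users' thresholds uniformly over the same points. A user at $x$ served by the model at $x'$ loses $X(x-x')_++Y'(x'-x)_+$.

A gap of length $\ell$ between consecutive stored models contributes at least

$$\min_{\ell_1+\ell_2=\ell}\tfrac12\big(X\ell_1^2+Y'\ell_2^2\big)=\gamma\ell^2$$

to the average loss. The two end segments together obey the same bound. This gives $k$ lengths with sum $1$, so the average loss in $2Q$ is at least $\gamma/k$. The loss is Lipschitz in $x$, uniformly over placements, so finite grids of users and models approach this bound. ∎

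## V. Greedy Algorithm Analysis

Let $r_{\min}$ and $r_{\max}$ be the smallest and largest storage costs. Throughout this section we assume $R_e\ge r_{\max}$ for every $e$, and put

$$\theta=\min_e\frac{\lfloor R_e/r_{\max}\rfloor}{\lfloor R_e/r_{\min}\rfloor}\in(0,1].$$

Equal storage costs give $\theta=1$. The analysis in [1] treats the storage constraint as a matroid. With unequal costs it need not be one, as costs $1,1,2$ and capacity $2$ show. The parameter $\theta$ accounts for this.

For the guarantees it suffices to consider one edge cloud. Write $N=\lfloor R_e/r_{\max}\rfloor$. While fewer than $N$ models have been placed, every model fits. Suppose an optimal placement gives service $s$ a set of $j_s$ models with value $V_s$. Then $\sum_s\theta j_s\le N$.

Both proofs use the following observation. Give each service a nonincreasing sequence $g_{s,1},g_{s,2},\dots$ that is eventually zero. Let $F_s$ be the piecewise linear interpolation of its partial sums, with $F_s(0)=0$. Then $F_s$ is concave and nondecreasing, and

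$$\text{sum of the $N$ largest terms }g_{s,i}\ \ge\ \sum_sF_s(\theta j_s).\tag{8}$$

Indeed, the right side combines the terms with coefficients in $[0,1]$ whose total is at most $N$.

### A. Approximate Greedy Placement

AGP [1, Algorithm 2] repeatedly places a model of largest marginal gain among the unplaced models that still fit.

**Theorem 3.** *On $\mathcal C(X,Y)$, AGP achieves at least $\min\{\theta,\ 1-(\frac32-\theta)\varepsilon\}\cdot\mathrm{OPT}$. With equal storage costs this is $(1-\varepsilon/2)\,\mathrm{OPT}$.*

*Proof.* After AGP's first $N$ choices, continue the greedy rule without a storage limit. Let $g_{s,i}$ be the gain of the $i$-th model chosen for service $s$, padded with zeros. Gains are nonincreasing by submodularity, so AGP obtains at least the left side of (8). The choices within each service form a greedy order for that service.

Fix a service and drop the subscript $s$. If $j=0$ there is nothing to prove. If $j=1$, then $F(\theta)=\theta g_1\ge\theta V$.

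Let $j\ge2$. Theorem 1, applied to the optimal set, gives $F(j/2)\ge F(1)\ge(1-\varepsilon)V$. By submodularity, after $i$ choices one of the $j$ optimal models has gain at least $(V-F(i))/j$. Hence

$$V-F(j)\le(1-1/j)^{j-1}\,\varepsilon V\le\varepsilon V/2 .$$

If $\theta\le1/2$, concavity gives $F(\theta j)\ge2\theta(1-\varepsilon)V\ge\theta V$. If $\theta\ge1/2$, it gives

$$F(\theta j)\ge(2-2\theta)F(j/2)+(2\theta-1)F(j)\ge\big(1-(\tfrac32-\theta)\varepsilon\big)V .$$

Summing over services and applying (8) proves the theorem. ∎

### B. Efficient Greedy Placement

EGP [1, Algorithm 3] initially scores each model by its singleton value. It repeatedly considers a highest-scoring unconsidered model $m^*$ and places it if it fits. After placing $m^*$, it resets the score of each unconsidered model $m$ of the same service to

$$\sum_{u\notin\mathcal B}\big(Q(u,m)-Q(u,m^*)\big).$$

The sum runs over that service's users, and $\mathcal B$ contains the users given QoS $1$ by a model considered in an earlier iteration. EGP stops when storage is full, all users are in $\mathcal B$, or all models of requested services have been considered.

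**Theorem 4.** *On $\mathcal C(X,Y)$, EGP achieves at least $\min\{\theta,\ 1-\varepsilon\}\cdot\mathrm{OPT}$.*

*Proof.* Let $b_s$ be the best singleton value of service $s$. In the first $N$ iterations, every considered model is placed. The first model placed for $s$ has value $b_s$, and no user of $s$ is in $\mathcal B$ at that time. All other scores for $s$ therefore become nonpositive.

It follows that EGP begins by placing one best model per service, in nonincreasing order of $b_s$. It does so until it has placed $N$ models or exhausted the positive $b_s$. Its value is thus at least the left side of (8) for the sequences $(b_s,0,0,\dots)$, for which $F_s(x)=b_s\min\{1,x\}$.

If $j_s=1$, then $F_s(\theta)\ge\theta V_s$. If $j_s\ge2$, Theorem 1 and $\varepsilon\le1/2$ give

$$F_s(\theta j_s)\ge\min\{1,2\theta\}(1-\varepsilon)V_s\ge\min\{1-\varepsilon,\theta\}V_s .$$

Summing over services proves the theorem. ∎

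### C. Matching Instances

**Theorem 5.** *For every class $\mathcal C(X,Y)$ and every rational $\theta\in(0,1]$, the ratios in Theorems 3 and 4 are best possible, however ties are broken.*

*Proof.* Write $\theta=N/M$ with $M$ even and $N\ge2$. Use one edge cloud of capacity $NM$. A *large* model costs $M$ and a *small* model costs $N$. A *perfect* model has $(A,D)=(1,0)$. An *extremal service* is one from Table I whose single-model loss is arbitrarily close to $\varepsilon$. Let $V$ be its value with both models.

*Ratio $\theta$, for both algorithms.* Take $N$ services with one large perfect model and $n+1$ users each. Add $M$ services with one small perfect model and $n$ users each. Both algorithms fill the storage with large models and obtain $N(n+1)$, while $\mathrm{OPT}\ge Mn$. Let $n\to\infty$.

*Ratio $1-\varepsilon$, for EGP.* Take one extremal service with many users and both models large. Add $M$ services with one user and one small perfect model each. EGP places one model of the extremal service, after which the other has nonpositive score. It next considers the small models. They cannot all fit, so less than $N\le M$ storage remains afterwards.

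The second large model is therefore never placed. EGP obtains at most $(1-\varepsilon+o(1))V+M$, while $\mathrm{OPT}\ge V$. Let $V\to\infty$.

*Ratio $1-(\frac32-\theta)\varepsilon$, for AGP.* This is at least $\theta$ when $\theta\le1/2$, so assume $\theta\ge1/2$. In every row of Table I, each type's QoS is affine and strictly monotone along the segment from $m^0$ to $m^1$. With the stated proportions, every model on this segment has the same singleton value. Adding either endpoint to the midpoint recovers half of the missing value.

Take $M/2$ copies of the extremal service. For a small $\eta>0$, give each copy five models:

- the two endpoints, both large;
- a large *central* model, obtained from the midpoint by lowering its delay by $\eta$;
- two small models, obtained by moving the endpoints inward by a fraction $\eta$ of the segment.

The central model is the unique best singleton. Given the central model, each large endpoint has strictly greater gain than the small model next to it. These strict inequalities persist for nearby rational proportions.

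Since $1-\varepsilon>\varepsilon/2$, AGP first places all $M/2$ central models. At each of its next $N-M/2\le M/2$ steps, some copy still holds only its central model. By submodularity, one of that copy's large endpoints beats every small model in every copy. So AGP places a large endpoint, with gain at most $(\varepsilon/2+o(1))V$. After these steps the storage is full.

The $M$ small models fit together and have value $(1-o(1))MV/2$. The ratio is therefore at most

$$\frac{\frac M2(1-\varepsilon)+(N-\frac M2)\frac\varepsilon2}{M/2}+o(1)=1-\big(\tfrac32-\theta\big)\varepsilon+o(1).\qquad∎$$

## VI. Numerical Consequences

Table II evaluates the formulas. The floor $0.5652$ is the lowest accuracy among the six ImageNet models used in [1].

*Table II. Worst-case ratios, with decimals rounded down. The last two columns assume equal storage costs.*

| Assumption | One implementation | EGP | AGP |
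|---|---|---|---|
| None | $1/2$ | $1/2$ | $3/4$ |
| Delays $\le\delta_{\max}$ | $3/4$ | $3/4$ | $7/8$ |
| Accuracies $\ge1/2$ | $3/4$ | $3/4$ | $7/8$ |
| Accuracies $\ge0.5652$ | $0.767$ | $0.767$ | $0.883$ |
| Accuracies $\ge0.5652$ and delays $\le\delta_{\max}$ | $0.848$ | $0.848$ | $0.924$ |

Under the assumptions of the last row, Theorem 2 shows that five well-chosen implementations come within $0.019$ average QoS of a catalogue of any size.

The two algorithms have the same worst-case ratio whenever $\theta\le1-\varepsilon$. This includes storage costs spanning $[10,20]$, as in the simulations of [1], where $\theta\le1/2$. In that range the worst case comes entirely from ranking models without regard to their size. These are worst-case statements, and they do not predict the average ratios reported in [1].

## VII. Conclusions

We determined how much multiple implementations can add to a service in PIES. The gain over one implementation is at most a factor $4/3$ when delays stay within $\delta_{\max}$ or accuracies are at least $1/2$, and at most a factor $2$ in general. With $k$ implementations, the remaining worst-case loss per user is asymptotically $1/(8k)$. The single-implementation constant and the storage parameter $\theta$ together give the exact worst-case ratios of AGP and EGP.

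Two refinements remain open. We have not determined $L_k$ exactly for finite $k\ge2$. For delay caps strictly between $\delta_{\max}$ and $2\delta_{\max}$, our bounds for unrestricted delays apply, but we have not shown them to be tight.
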